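# HOW MANY ZEROS DO NONNEGATIVE-SCORE PRINCIPAL COMPONENTS NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonnegative-score canonical components are unique precisely when their support is wedged in the positive orthant, a property usually attributed to sparsity. We determine how little sparsity suffices for a finite support in $p\ge2$ dimensions. The least possible number of zero coordinates is exactly $2p-2$, whereas well-groundedness requires $p(p-1)$. We then exclude even approximate sparsity, by asking that each point have at most one zero and that its other coordinates lie within a factor $K$ of one another. For $p\ge3$, uniqueness is then impossible if $K\le2$. For $K$ bounded away from 2, the least number of zeros has exact order $p(1+\log p/\log K)$. If $K=p^\alpha$ and $2/\alpha$ is not an integer, it is asymptotic to $(1+\lceil2/\alpha\rceil)p$. Finally, for fixed $p$ and under a lower bound on the mass near each point, the usual estimator retains its convergence rate in our example with $2p-2$ zeros.

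*Key words and phrases:* Completely positive matrix, identifiability, principal component analysis, rate of convergence, rigidity, sparsity, spherical code.

## 1. Introduction and Summary

In nonnegative-score principal component analysis, or NSPCA, an observed $p$-vector is modelled as $Y=AX$, where $A$ is nonsingular and $X$ is nonnegative with identity covariance matrix. Bajorski, Hall and Rubinstein (2013), referred to below as BHR, proved that $X$ is unique up to permutation if and only if its support is *wedged in* the positive orthant. They presented this as a relaxation of the conditions of Plumbley (2002), and left open the description of the ways in which it can hold.

The applications that BHR give in support of the condition all rest on sparsity. In a hyperspectral image, for instance, some pixels are supposed to contain only a few of the materials in the scene. Suppose instead that every pixel contains all the materials, or all but one, in comparable amounts. Can the scores still be unique, and if so, how many absences are needed?

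For a finite set of scores, this is a question about uniqueness of a symmetric nonnegative matrix factorisation, to which there are two main approaches. The first uses the "sufficiently scattered" condition of Huang, Sidiropoulos and Swami (2014). Like well-groundedness, it needs at least $p(p-1)$ zeros. The necessary condition in the same paper forces only $p$. The second approach uses infinitesimal rigidity, for which Krone and Kubjas (2021) showed that $p(p-1)/2+1$ zeros are required.

The closest earlier construction known to us comes from the theory of copositive matrices. For odd $p\ge5$, Hildebrand (2017) found copositive forms that vanish, in the orthant, on just $p$ rays, each having two zero coordinates. When the rays are linearly independent they yield a unique factorisation with $2p$ zeros; see Shaked-Monderer (2020) for this type of deduction. Also related is work of Charles et al. (2013) on symmetric nonnegative matrices with zero diagonal. They showed that such matrices can have as few as two nonpositive eigenvalues, and used Ramsey's theorem to show that more are needed when the entries are restricted.

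Against this background we obtain the following results.

(1) We characterise the numbers of zeros that the $p$ coordinates of a finite wedged-in set can have. The least total is $2p-2$. (See Section 2.2.)

(2) We show that a finite set can be wedged in although none of its points is even approximately sparse. If each point has at most one zero, and its positive coordinates differ by at most a fixed factor $K>2$, then order $p\log p$ zeros are necessary and sufficient. We find the order uniformly in $K$ bounded away from 2, and the exact leading constant when $K=p^\alpha$ and $2/\alpha$ is not an integer. Both the constructions and the lower bounds come from packing problems. (See Section 2.3.)

(3) We show that, under a condition on the mass near each point, the estimator of BHR converges at their rate $\max(n^{-1/c},n^{-1/2})$ in the example with $2p-2$ zeros. (See Section 3.)

Proofs are collected in Section 4.

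## 2. Zeros of Wedged-In Sets

### 2.1. Definitions and elementary properties

Throughout, $p\ge2$ and $\mathcal Q=[0,\infty)^p$. The $j$th component of a vector $x$ is $x^{(j)}$.

**Definition.** *Wedged-in set.* A set $\mathcal S\subseteq\mathcal Q$ is wedged in if every orthogonal matrix $B$ satisfying $B\mathcal S\subseteq\mathcal Q$ is a permutation matrix.

**Definition.** *Zero.* A zero of $\mathcal S$ is a pair $(x,j)$ with $x\in\mathcal S$, $x\ne0$ and $x^{(j)}=0$. We write $m_j$ for the number of zeros in coordinate $j$, and $m=\sum_jm_j$.

**Definition.** *Flat set.* A set $\mathcal S\subseteq\mathcal Q$ is $K$-flat if each of its points has at most one vanishing component, and the ratio of any two positive components of the same point is at most $K$.

Adding points of $\mathcal Q$ to a wedged-in set leaves it wedged in. The next result therefore shows that requiring uncorrelated scores has no effect on the counts studied below.

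**Proposition 1.** *For each finite $\mathcal S\subset\mathcal Q$ there is a distribution with identity covariance matrix whose support is the union of $\mathcal S$ and a finite, 2-flat set of strictly positive points.*

We count zeros only for finite sets. This covers data sets, and also polytopes, which can be replaced by their vertices. Some restriction is unavoidable, since the hyperbolic region described by BHR is wedged in and has no zeros.

### 2.2. The least number of zeros

**Theorem 1.** *There is a finite wedged-in set with $m_j$ zeros in coordinate $j$, for $1\le j\le p$, if and only if every $m_j\ge1$ and at most two of the $m_j$ equal 1. In particular, the least number of zeros is $2p-2$. It is attained by a set of $3p-2$ points, none having more than one zero.*

The rotation group has dimension $p(p-1)/2$. Hence, for large $p$, most directions of rotation meet no first-order resistance from $2p-2$ zeros. In our example they are all blocked at second order.

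### 2.3. Scores that are not even approximately sparse

The example in Theorem 1 contains points close to the axes, so it might be suspected that zeros have merely been replaced by very small values. Flatness rules this out. Let $z(p,K)$ be the least number of zeros of a finite, $K$-flat, wedged-in set, with $z(p,K)=\infty$ if there is no such set. No limit is placed on the number of strictly positive points.

**Theorem 2.** *If $p\ge3$ and $K\le2$, then no $K$-flat set is wedged in. If $K_0>2$, then for all $p\ge2$ and $K\ge K_0$,*

$$C_1\,p\Big(1+\frac{\log p}{\log K}\Big)\le z(p,K)\le C_2\,p\Big(1+\frac{\log p}{\log K}\Big),\tag{2.1}$$

*where $C_1>0$ is an absolute constant and $C_2$ depends only on $K_0$.*

For example, the scores can be unique when every pixel lacks at most one material and the amounts present in it differ by a factor of at most 2.01. Each material must then be absent from order $\log p$ pixels on average, and that order can be achieved.

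The first assertion also applies to infinite sets. For $p=3$, the set of all 2-flat points meets each boundary plane of $\mathcal Q$ in a region containing a rectangle, yet is not wedged in. The informal remark about rectangular contacts in Section 2.2 of BHR therefore needs a further hypothesis.

When $K$ is a power of $p$, the number of zeros per coordinate is asymptotically a step function of the exponent.

**Theorem 3.** *If $\alpha>0$ and $2/\alpha$ is not an integer, then*

$$\lim_{p\to\infty}\frac{z(p,p^\alpha)}{p}=1+\Big\lceil\frac2\alpha\Big\rceil .$$

*If $2/\alpha$ is an integer, all limit points lie between $1+2/\alpha$ and $2+2/\alpha$.*

To interpret this, place $p$ points as far apart as possible on the unit sphere in $\mathbb R^d$. Their squared distances vary by a factor of order $p^{2/(d-1)}$. Small perturbations of the columns of the matrix of squared distances provide $d$ zeros per coordinate, and these suffice. Theorem 3 shows that, away from the jumps, no other arrangement does asymptotically better. We have not determined the behaviour at the jumps, or the best constants in (2.1).

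## 3. Properties of the Estimator in the Extreme Case

Let $Y_i=AX_i$, $1\le i\le n$, be a random sample, with sample covariance matrix $\widehat\Sigma_Y$. The estimator of BHR is $\hat A=\widehat\Sigma_Y^{1/2}\hat B^{\rm T}$, where $\hat B$ maximises

$$\min_{i,j}\,\big(B\,\widehat\Sigma_Y^{-1/2}Y_i\big)^{(j)}$$

over orthogonal matrices $B$. Their rate of convergence was derived for supports that meet every face of $\mathcal Q$ in a large $(p-1)$-dimensional region. The same rate can hold when each face is met in only a point or a segment.

**Theorem 4.** *Fix $p$. Let $\mathcal S$ be the set with $2p-2$ zeros constructed in Section 4.2, enlarged if desired by finitely many strictly positive points. Assume that $X$ lies in the convex hull of $\mathcal S$, that $\operatorname{cov}(X)=I$, and that for some $C,c>0$,*

$$P(\|X-x\|\le u)\ge Cu^c\quad\text{for all }x\in\mathcal S\text{ and }0<u\le1 .$$

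*Then, for any measurable version of $\hat A$, there are data-dependent permutation matrices $U_n$ such that*

$$\|\hat AU_n-A\|=O_P\{\max(n^{-1/c},n^{-1/2})\}.$$

Together with Proposition 1, this shows that root-$n$ consistency is compatible with the least possible number of zeros. The theorem concerns a fixed distribution, and no uniformity is claimed.

## 4. Appendices

### 4.1. Notation, and proof of Proposition 1

Write $e_j$ for the $j$th coordinate vector, $\mathbf 1$ for the vector of ones, and $J=\mathbf 1\mathbf 1^{\rm T}$. Unmarked norms are Euclidean or Frobenius. The origin plays no role and is discarded from $\mathcal S$.

For real weights $\omega$ on the zeros of $\mathcal S$, and for skew-symmetric $L$, put

$$M(\omega)=\sum\omega(x,j)\,xe_j^{\rm T},\qquad \Delta(L)=\big((Lx)^{(j)}\big)_{(x,j)}\in\mathbb R^m,$$

where $(x,j)$ ranges over the zeros. Then $M(\omega)$ has zero diagonal, and

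$$\sum\omega(x,j)(Bx)^{(j)}=\operatorname{tr}\{BM(\omega)\}$$

for every matrix $B$. In particular, $M(\omega)$ is symmetric if and only if $\omega$ is orthogonal to the range of $\Delta$.

If $M$ is symmetric with eigenvalues $\lambda_a$, and $\tilde L$ represents $L$ in an orthonormal eigenbasis of $M$, then

$$q_M(L):=-\operatorname{tr}(L^2M)=\sum_{a<b}(\lambda_a+\lambda_b)\tilde L_{ab}^2 .\tag{4.1}$$

Our constructions start from unit vectors $v_1,\dots,v_p\in\mathbb R^d$, forming the rows of a matrix $V$, and a number $0<\gamma\le1/4$. Define

$$D=(1-\gamma)J-VV^{\rm T}+\gamma I .\tag{4.2}$$

This matrix has zero diagonal and off-diagonal entries $D_{ij}=\frac12\|v_i-v_j\|^2-\gamma$. Its $j$th column is denoted by $D_j$.

To prove Proposition 1, let $\zeta$ be uniform on $\{-1,1\}^p$ and let $H$ be symmetric. Give weight $\epsilon$ to the uniform distribution on $\mathcal S$, and weight $1-\epsilon$ to the distribution of $4\cdot\mathbf 1+H\zeta$. The mixture has covariance $(1-\epsilon)H^2+E_\epsilon$, where $E_\epsilon=O(\epsilon)$ does not depend on $H$. This equals $I$ for some $H=I+O(\epsilon)$. The new points have components close to 3 or 5, and so are 2-flat for small $\epsilon$.

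### 4.2. Proof of Theorem 1

*Necessity.* If $m_j=0$, a small rotation in the plane of coordinates $j$ and $k$, in the direction that increases coordinate $k$, keeps $\mathcal S$ in $\mathcal Q$. Hence every $m_j\ge1$.

The projection of a wedged-in set onto a subset of the coordinates is wedged in, since an orthogonal map of those coordinates can be extended by the identity. Projection creates no additional zeros. It therefore suffices to exclude the case $p=3$, $m_1=m_2=m_3=1$. Compare the treatment of small "nearly positive" matrices by Shader, Shaked-Monderer and Szyld (2014).

Let the zeros be $(x_j,j)$, for $j=1,2,3$. We have $x_j^{(k)}>0$ for $k\ne j$, since otherwise the projection onto coordinates $j,k$ would have no zero in coordinate $j$. For skew-symmetric $L$ with $(L_{12},L_{23},L_{31})=(a,b,c)$,

$$\Delta(L)=\big(ax_1^{(2)}-cx_1^{(3)},\ bx_2^{(3)}-ax_2^{(1)},\ cx_3^{(1)}-bx_3^{(2)}\big).$$

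If $\Delta$ is invertible, choose $L$ with $\Delta(L)=(1,1,1)$. Otherwise choose $L\ne0$ with $\Delta(L)=0$. In the second case $a,b,c$ have the same strict sign, so the off-diagonal entries $bc$, $ca$, $ab$ of $L^2$ are positive, and $(L^2x_j)^{(j)}>0$ for each $j$. In both cases $e^{tL}\mathcal S\subset\mathcal Q$ for small $t>0$, so $\mathcal S$ is not wedged in.

*Sufficiency.* Coordinates may be relabelled, and points with one zero may be added. It is therefore enough to realise the counts $(1,1,2,\dots,2)$. We use a second-order criterion analogous to the prestress stability of Connelly and Whiteley (1996).

In (4.2) take $v_j=(\cos\phi_j,\sin\phi_j)$, where $\phi_j=2\pi j/p$. Define vectors $T_j$ by $T_j^{(i)}=\sin(\phi_i-\phi_j)$, and let $W=\operatorname{diag}(w,w,1,\dots,1)$ with $w>0$. Consider the $2p-2$ points

$$WD_1,\qquad WD_2,\qquad W(D_j\pm\eta T_j)\quad(3\le j\le p).\tag{4.3}$$

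Choose $\gamma,\eta>0$ so small that each point is nonnegative with exactly one zero, and that

$$D_{1j}T_j^{(2)}\ne D_{2j}T_j^{(1)}\qquad(3\le j\le p).\tag{4.4}$$

Condition (4.4) can be met because, at $\gamma=0$, we have $T_j^{(i)}/D_{ij}=\cot\{(\phi_i-\phi_j)/2\}$. Let $\omega$ give weight $w$ to the first two zeros and $1/2$ to the others. Then $M=M(\omega)=WDW$ is symmetric.

We claim that, for large $w$, the form $q_M$ is positive definite on the kernel of $\Delta$. Suppose $\Delta(L)=0$, and put $a_j=WL^{\rm T}e_j$. Then $a_j^{(j)}=0$, $D_j^{\rm T}a_j=0$ and $q_M(L)=\sum_ja_j^{\rm T}Da_j$.

For $j\ge3$ we also have $T_j^{\rm T}a_j=0$. These equations give $V^{\rm T}a_j=(1-\gamma)(\mathbf 1^{\rm T}a_j)v_j$, whence

$$a_j^{\rm T}Da_j=\gamma(1-\gamma)(\mathbf 1^{\rm T}a_j)^2+\gamma\|a_j\|^2\ge\gamma\|a_j\|^2 .$$

For $j\le2$, since $D_{12}>0$, the equation $D_j^{\rm T}a_j=0$ expresses $a_j^{(3-j)}$ linearly in terms of the $L_{ji}$ with $i\ge3$. Hence $a_j^{\rm T}Da_j\ge-C\sum_{i\ge3}L_{ji}^2$, where $C$ does not depend on $w$. Adding these bounds,

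$$q_M(L)\ge(\gamma w^2-C)\sum_{j\le2<i}L_{ji}^2+\gamma\sum_{i,j\ge3}L_{ji}^2 .$$

Fix $w$ with $\gamma w^2>C$. If the right side vanishes, then $D_1^{\rm T}a_1=0$ gives $L_{12}=0$, and so $L=0$. This proves the claim. Consequently there are constants $C',C''>0$ such that, for all skew-symmetric $L$,

$$\|L\|^2\le C'q_M(L)+C''\|\Delta(L)\|^2 .\tag{4.5}$$

Now suppose that $L$ is small and $e^L$ maps the points (4.3) into $\mathcal Q$. Then

$$0\le\sum\omega(x,j)(e^Lx)^{(j)}=-\tfrac12q_M(L)+O(\|L\|^3).$$

The summands are nonnegative and the weights are positive, so each $(e^Lx)^{(j)}$ in the sum is $O(\|L\|^2)$. Thus $\Delta(L)=O(\|L\|^2)$, and (4.5) gives $\|L\|^2\le O(\|L\|^3)$. It follows that, in some neighbourhood of $I$, no other orthogonal matrix maps (4.3) into $\mathcal Q$.

To make the conclusion global, add the $p$ strictly positive points $e_i+\epsilon\mathbf 1$, a device also used by Krone and Kubjas (2021). A nonnegative orthogonal matrix is a permutation matrix. By compactness, for small $\epsilon$, an orthogonal matrix that keeps the new points in $\mathcal Q$ lies in the neighbourhood above once its rows are permuted. The resulting set of $3p-2$ points is therefore wedged in.

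For use in Section 4.7 we also record that

$$\text{the range of }\Delta\text{ is exactly }\omega^\perp.\tag{4.6}$$

Indeed, suppose $M(\xi)$ is symmetric. The symmetric matrix $W^{-1}M(\xi)W^{-1}$ has columns $\alpha_jD_j+\beta_jT_j$, where $\beta_1=\beta_2=0$ and the coefficients determine $\xi$. Symmetry gives $\alpha_1=\alpha_2$. After subtracting a multiple of $\omega$ from $\xi$, the first two columns vanish, and hence so do the first two rows. By (4.4), all the remaining coefficients then vanish.

### 4.3. Three lemmas for the lower bounds

The first lemma is a second-order necessary condition of the "index" type found in Arutyunov (2000) and Agrachev and Sachkov (2004). We give a direct proof.

**Lemma 1.** *Let $\mathcal S$ be finite and wedged in, with $m$ zeros. There are weights $\omega\ge0$ such that $M=M(\omega)$ is nonzero and symmetric, and its eigenvalues satisfy $\lambda_a+\lambda_b<0$ for at most $m$ pairs $a<b$.*

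**Proof.** For $\epsilon>0$, let $B_\epsilon$ minimise the twice continuously differentiable function

$$\Phi_\epsilon(B)=\sum_{x\in\mathcal S}\sum_{j=1}^p\{\epsilon-(Bx)^{(j)}\}_+^3$$

over orthogonal matrices. The minimum is positive, because $\mathcal S$ is wedged in and has a zero. It tends to 0 with $\epsilon$, so every limit point of $B_\epsilon$ is a permutation matrix. Since $\Phi_\epsilon$ is invariant under permutation of rows, we may assume $B_\epsilon\to I$.

Let $\omega_\epsilon(x,j)$ be proportional to $\{\epsilon-(B_\epsilon x)^{(j)}\}_+^2$, with total mass 1. For small $\epsilon$ it is supported on the zeros. Differentiating $\Phi_\epsilon(e^{tL}B_\epsilon)$ at $t=0$ gives

$$\operatorname{tr}\{LB_\epsilon M(\omega_\epsilon)\}=0$$

for all skew-symmetric $L$. Differentiating twice gives

$$-\operatorname{tr}\{L^2B_\epsilon M(\omega_\epsilon)\}\ge0$$

whenever $(LB_\epsilon x)^{(j)}=0$ at every zero $(x,j)$. The last quadratic form in $L$ thus has at most $m$ negative eigenvalues.

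Pass to a subsequence along which $\omega_\epsilon\to\omega$. Then $M=M(\omega)$ is nonzero and symmetric, and $q_M$ has at most $m$ negative eigenvalues. The result follows from (4.1). ∎

Call a symmetric matrix *$\Lambda$-hollow* if its diagonal vanishes and its other entries lie in $[1,\Lambda]$.

**Lemma 2.** *Let $0<\epsilon\le1/4$ and $K\ge2$. Suppose a finite, $K$-flat, wedged-in set has $m\le(\epsilon^2p/128)^2$ zeros. Then there is a $2K$-hollow matrix of order at least $\epsilon^3p/\{1024(1+\log_2K)\}$ having at most $m/\{(1-2\epsilon)p\}$ negative eigenvalues.*

**Proof.** Take $M$ from Lemma 1. By flatness, the off-diagonal entries of any nonzero column are positive and within a factor $K$ of one another. By symmetry, every column is therefore nonzero. With $\mu_j=\min_{i\ne j}M_{ij}$ we have

$$0<\mu_i\le M_{ij}\le K\mu_j\qquad(i\ne j).\tag{4.7}$$

Any two negative eigenvalues have negative sum, so $M$ has at most $2\sqrt m$ negative eigenvalues.

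Let $r=\lceil\epsilon p\rceil$, and let $t$ be the positive part of the $r$th largest eigenvalue. Let $d$ be the number of eigenvalues less than $-t$. At least $(1-\epsilon)p$ eigenvalues are at most $t$, so Lemma 1 gives

$$m\ge d\{(1-\epsilon)p-d\}\ge(1-2\epsilon)dp .\tag{4.8}$$

Let $\Pi$ be the orthogonal projection onto $r$ leading eigenvectors. Let $-N$ be the part of the spectral decomposition of $M$ belonging to eigenvalues in $[-t,0)$. Then $N$ is positive semidefinite, $\operatorname{tr}N\le2t\sqrt m$, and $M-t\Pi+N$ has exactly $d$ negative eigenvalues.

Put $\kappa=\epsilon/16$. We select a set of indices in three steps.

(i) Since $\operatorname{tr}\Pi\ge\epsilon p$ and $\Pi_{ii}\le1$, at least $\epsilon p/2$ indices have $\Pi_{ii}\ge8\kappa$. At most $2\sqrt m/\kappa\le\epsilon p/4$ indices have $N_{ii}>t\kappa$. Retain at least $\epsilon p/4$ indices with $\Pi_{ii}\ge8\kappa$ and $N_{ii}\le t\kappa$.

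(ii) Since $\sum_{j\ne i}\Pi_{ij}^2=\Pi_{ii}(1-\Pi_{ii})\le1/4$, each $i$ has at most $1/(4\kappa^2)$ partners $j$ with $|\Pi_{ij}|>\kappa$. A greedy choice retains a fraction at least $\kappa^2$ of the indices, with $|\Pi_{ij}|\le\kappa$ for all distinct retained $i,j$.

(iii) By (4.7), the $\mu_j$ lie within a factor $K$ of one another. Retain a fraction at least $1/(1+\log_2K)$ for which they lie in a single interval $[\mu,2\mu]$.

Restrict $M-t\Pi+N+4t\kappa J$ to the retained indices. This matrix has at most $d$ negative eigenvalues. Its diagonal entries are at most $-3t\kappa\le0$, and its other entries lie in

$$[\mu+2t\kappa,\ 2K\mu+6t\kappa].$$

Raising the diagonal to zero does not increase the number of negative eigenvalues. Division by $\mu+2t\kappa$ then produces a $2K$-hollow matrix of the stated order, and (4.8) completes the proof. ∎

**Lemma 3.** *If a $\Lambda$-hollow matrix of order $k\ge2$ has at most $d$ negative eigenvalues, then*

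$$k\le(1+6\Lambda)^d\qquad\text{and}\qquad k\le C_d\,\Lambda^{(d-1)/2},$$

*where $C_d$ depends only on $d$.*

**Proof.** Call the matrix $H$. Its spectral decomposition gives $H_{ij}=P_{ij}-y_i^{\rm T}y_j$, where $P$ is positive semidefinite, $y_i\in\mathbb R^d$ and $\sum_i\|y_i\|^2\le d\Lambda k$.

Give the span of the $y_i$ the norm whose unit ball is the convex hull of the $\pm y_i$, and put $\delta=1/(3\Lambda)$. If $k>(1+2/\delta)^d$, comparison of volumes shows that $y_i$ and $y_j$ are within $\delta$ in this norm for some $i\ne j$. Thus $y_i-y_j=\sum_lh^{(l)}y_l$ with $\|h\|_1\le\delta$. The vector $u=e_i-e_j-h$ then satisfies

$$0\le u^{\rm T}Pu=u^{\rm T}Hu\le-2+\Lambda(4\delta+\delta^2)<0 .$$

This contradiction proves the first bound.

For the second, note that $P_{ii}=\|y_i\|^2$. By the Cauchy–Schwarz inequality for $P$,

$$\|y_i\|\,\|y_j\|-y_i^{\rm T}y_j\ge H_{ij}\ge1\qquad(i\ne j).$$

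At least half of the $y_i$ satisfy $\|y_i\|^2\le2d\Lambda$. Their directions are points of the unit sphere in $\mathbb R^d$ at mutual distance at least $(d\Lambda)^{-1/2}$. The number of such points is at most a constant, depending on $d$, times $\Lambda^{(d-1)/2}$. ∎

### 4.4. Lower bounds in Theorems 2 and 3

Suppose $p\ge3$, and let $x$ be a 2-flat point with largest component $a$. Then

$$\mathbf 1^{\rm T}x\ge a+(p-2)a/2=pa/2 .$$

Hence the orthogonal matrix $2J/p-I$, which is not a permutation matrix, maps $x$ into $\mathcal Q$. This proves the first assertion of Theorem 2.

Now let $K>2$, and consider a finite, $K$-flat, wedged-in set with $m$ zeros. Theorem 1 gives $m\ge p$. This implies the lower bound in (2.1) when $K\ge p$, and also when $p$ is below any fixed constant.

For large $p$ and $K<p$, take $\epsilon=1/4$ in Lemma 2. If $m>(p/2048)^2$ the bound is immediate. Otherwise we obtain a $2K$-hollow matrix of order at least $\sqrt p$, with $d\le2m/p$ negative eigenvalues. By Lemma 3,

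$$\sqrt p\le(1+12K)^d\le K^{5d}.$$

Therefore $m\ge p\log p/(20\log K)$, which together with $m\ge p$ gives the lower bound in (2.1).

For Theorem 3, put $d^*=1+\lceil2/\alpha\rceil$ and fix $0<\epsilon\le1/4$. Suppose that $z(p,p^\alpha)<(1-2\epsilon)d^*p$ for arbitrarily large $p$. Lemma 2 then gives $2p^\alpha$-hollow matrices, of order at least a constant times $p/\log p$, with at most $d^*-1$ negative eigenvalues. Lemma 3 bounds their order by $O(p^{\alpha(d^*-2)/2})$. This is a contradiction, because $\alpha(d^*-2)/2<1$. Letting $\epsilon\downarrow0$, we obtain $\liminf z(p,p^\alpha)/p\ge d^*$ for every $\alpha>0$.

### 4.5. Wedging lemma

Take $D$ as in (4.2), and let $0<\eta\le1/2$. For each $j$, let $\mathcal U_j\subset\mathbb R^d$ be a finite set such that

$$\min_{u\in\mathcal U_j}u^{\rm T}y\le-\eta\,\|y-(v_j^{\rm T}y)v_j\|\quad\text{for all }y\in\mathbb R^d.\tag{4.9}$$

For $u\in\mathcal U_j$, define a point $x(j,u)$, whose $j$th component vanishes, by

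$$x(j,u)^{(i)}=D_{ij}+u^{\rm T}(v_i-v_j).\tag{4.10}$$

Suppose that $\mathcal S\subset\mathcal Q$ contains all these points and the set $\{1,K\}^p$, where $K\ge2$. Call $b$ *admissible* if $\mathbf 1^{\rm T}b=1$ and $b^{\rm T}x\ge0$ for every $x\in\mathcal S$.

**Lemma 4.** *Every admissible $b$ satisfies $\|b\|_1\le3$. The set $\mathcal S$ is wedged in provided that*

$$b^{\rm T}Db>0\ \text{ for every admissible }b\text{ with }\min_j(Db)^{(j)}>\eta^2.\tag{4.11}$$

*Condition (4.11) holds if $K\ge6/\eta^2$.*

The trace argument in the proof is that of Huang, Sidiropoulos and Swami (2014), whose condition corresponds to using $J-I$ in place of $D$. That matrix has $p-1$ negative eigenvalues, whereas $D$ has at most $d$.

**Proof.** Let $b\ne0$ satisfy $b^{\rm T}x\ge0$ on $\mathcal S$, and let $\beta_+$ and $\beta_-$ be the $\ell_1$ norms of its positive and negative parts. The points of $\{1,K\}^p$ give $\beta_+\ge K\beta_-$. Thus $b$ is a positive multiple of an admissible vector. If $b$ is itself admissible, then $\beta_-\le1$ and $\|b\|_1\le3$.

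Suppose $b$ is admissible and $s=(Db)^{(j)}\le\eta^2$ for some $j$. Put $h=b-e_j$ and $y=V^{\rm T}h$. Since $b^{\rm T}x(j,u)=s+u^{\rm T}y$, condition (4.9) gives

$$s\ge\eta\,\|y-(v_j^{\rm T}y)v_j\|\ge0 .$$

Moreover $\mathbf 1^{\rm T}h=0$, so $s=(Dh)^{(j)}=\gamma h^{(j)}-v_j^{\rm T}y$. Hence

$$\|y\|^2\le s^2\eta^{-2}+2s^2+2\gamma^2\|h\|^2,$$

and it follows that

$$b^{\rm T}Db=2s-\|y\|^2+\gamma\|h\|^2\ge s\{2-s(2+\eta^{-2})\}+\tfrac12\gamma\|h\|^2\ge\tfrac12\gamma\|h\|^2 .$$

Under (4.11), therefore, $b^{\rm T}Db\ge0$ for all admissible $b$, with equality only at coordinate vectors.

If $B$ is orthogonal and $B\mathcal S\subseteq\mathcal Q$, its rows $b_i$ are positive multiples of admissible vectors, and

$$\sum_ib_i^{\rm T}Db_i=\operatorname{tr}D=0 .$$

Each row is thus a coordinate vector, and $B$ is a permutation matrix.

Finally, $|D_{ij}|\le2$, so $(Db)^{(j)}\le6$ for admissible $b$. For $b$ as in (4.11) we then have $b^{\rm T}Db>\eta^2\beta_+-6\beta_-$, and the right side is nonnegative when $K\ge6/\eta^2$. ∎

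### 4.6. Upper bounds in Theorems 2 and 3

*(a) Powers of $p$.* Fix $d\ge2$. Choose $v_1,\dots,v_p$ on the unit sphere of $\mathbb R^d$ at mutual distance at least $\theta=c_dp^{-1/(d-1)}$, where $c_d>0$. Let $\mathcal U_j$ consist of the $d$ vertices of a regular simplex in $v_j^\perp$, centred at 0 and with circumradius $\theta/4$. Then (4.9) holds with $\eta=\theta/\{4(d-1)\}$, the inradius.

Take $\gamma=\theta^2/16$. The components (4.10) with $i\ne j$ lie in $[\theta^2/8,3]$. For $K\ge96(d-1)^2/\theta^2$, the points (4.10) together with $\{1,K\}^p$ therefore form a $K$-flat set, which is wedged in by Lemma 4. Thus, for a constant $C_d'$,

$$z(p,K)\le dp\quad\text{whenever}\quad K\ge C_d'\,p^{2/(d-1)}.$$

Choosing $d=2+\lfloor2/\alpha\rfloor$ completes the proof of Theorem 3.

In the remaining two constructions we take

$$\mathcal U_j=\{\pm\eta\sqrt d\,e_k:1\le k\le d\}.$$

This satisfies (4.9), because $\sqrt d\,\|y\|_\infty\ge\|y\|$.

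*(b) The case $K\ge24\cdot16^4$.* Put $r=\lfloor(K/24)^{1/4}\rfloor\ge16$ and $\ell=\lceil4\log p/\log r\rceil$. A Hamming ball of radius $\ell/2$ in $\{1,\dots,r\}^\ell$ has at most $2^\ell r^{\ell/2}\le r^{3\ell/4}$ elements. We can therefore choose greedily $p$ words, any two of which differ in at least $\ell/2$ places.

Replace each letter $a$ by the pair $\ell^{-1/2}(\cos(2\pi a/r),\sin(2\pi a/r))$. This gives unit vectors in dimension $d=2\ell$, with

$$\tfrac12\|v_i-v_j\|^2\ge\sin^2(\pi/r)\ge4r^{-2}\qquad(i\ne j).$$

Take $\gamma=r^{-2}$ and $\eta=r^{-2}/2$. Since $|u^{\rm T}(v_i-v_j)|\le3\eta$, the components (4.10) with $i\ne j$ lie in $[r^{-2},3]$. Also $6/\eta^2=24r^4\le K$. Lemma 4 gives $z(p,K)\le4\ell p$, which is the upper bound in (2.1) for this range of $K$.

*(c) The remaining values of $K$.* Since $z(p,K)$ is nonincreasing in $K$, it suffices to show that $z(p,K)=O(p\log p)$ for each fixed $K\in(2,3]$.

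Take $\eta=1/16$, and choose $0<\epsilon\le1/8$ with

$$33\epsilon<\eta^2\,\frac{K-2}{K-1}.$$

Put $\gamma=\epsilon$ and $r=\lceil8/\epsilon^2\rceil$. Independent uniform choices, Hoeffding's inequality and a union bound show that, for some $d$ and $\ell$ of order $\log p$, there exist:

- vectors $v_i\in\{\pm d^{-1/2}\}^d$ with $|v_i^{\rm T}v_j|\le\epsilon$ for $i\ne j$;
- maps $f_1,\dots,f_\ell:\{1,\dots,p\}\to\{1,\dots,r\}$ such that, for $i\ne j$, the proportion of $k$ with $f_k(i)=f_k(j)$ is at most $\epsilon^2/4$.

The components (4.10) with $i\ne j$ lie in $[5/8,5/4]$. Each entry of $D$ is within $2\epsilon$ of the corresponding entry of $J-I$.

Let $\mathcal E$ be the family of all sets $f_k^{-1}(F)$ with $1\le k\le\ell$ and $F\subseteq\{1,\dots,r\}$. It has at most $2^r\ell$ members and is closed under complementation. If $|T|\le4/\epsilon$, the average over $k$ of the indicator vectors of $f_k^{-1}(f_k(T))$ is within $\epsilon$ of the indicator $\mathbf 1_T$ in every component. Hence $\mathbf 1_T$ can be approximated in this way, by a convex combination of indicators from $\mathcal E$, whenever $T$ or its complement has at most $4/\epsilon$ elements.

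Let $\mathcal S$ consist of the points (4.10), the set $\{1,K\}^p$, and all points obtained from $\mathbf 1+(K-1)\mathbf 1_E$, for $E\in\mathcal E$, by replacing one component with 0. This set is $K$-flat and has at most $(2d+2^r\ell)p=O(p\log p)$ zeros. It remains to verify (4.11).

Take $b$ as in (4.11), and let $a=b^{(j)}>0$ be its largest component. Since $\|b\|_1\le3$,

$$1-a\ge\eta^2-6\epsilon,\qquad b^{\rm T}Db\ge1-\|b\|^2-18\epsilon .\tag{4.12}$$

Put $H=\{j\}\cup\{i:|b^{(i)}|\ge\epsilon\}$, so that $|H|\le4/\epsilon$. Let $T$ contain the $i\in H$ with $b^{(i)}<0$. If $\sum_{i\notin H}b^{(i)}<0$, include in $T$ all indices outside $H$ as well. Set $\nu=-\sum_{i\in T}b^{(i)}\ge0$.

Either $T$ or its complement lies in $H$, and $j\notin T$. So $\mathbf 1-e_j+(K-1)\mathbf 1_T$ is within $2\epsilon$, componentwise, of a point in the convex hull of $\mathcal S$. Admissibility gives

$$1-a-(K-1)\nu\ge-6\epsilon .$$

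Combining this with (4.12),

$$1-a-\nu\ge\eta^2\,\frac{K-2}{K-1}-12\epsilon>21\epsilon .$$

The positive components of $b$ in $H$ sum to at most $1+\nu$, and the negative ones have total size at most $\nu$. The components outside $H$ contribute at most $3\epsilon$ to $\|b\|^2$. Therefore $\|b\|^2\le a(1+\nu)+\nu^2+3\epsilon$, and (4.12) yields

$$b^{\rm T}Db\ge(1+\nu)(1-a-\nu)-21\epsilon>0 .$$

This establishes (4.11) and completes the proof of Theorem 2.

### 4.7. Proof of Theorem 4

Let $G=\widehat\Sigma_X^{-1/2}$, where $\widehat\Sigma_X$ is the sample covariance matrix of the $X_i$. It is defined with probability tending to 1. By the assumptions,

$$\delta:=\|G-I\|+\max_{x\in\mathcal S}\min_i\|X_i-x\|=O_P\{\max(n^{-1/c},n^{-1/2})\}.$$

Polar decomposition gives $\widehat\Sigma_Y^{-1/2}A=O_nG$ with $O_n$ orthogonal. The matrix $R=\hat BO_n$ maximises

$$\tau(R)=\min_{i,j}(RGX_i)^{(j)},$$

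and $\hat A=AG^{-1}R^{\rm T}$. It therefore suffices to show, deterministically as $\delta\to0$, that $R$ is within $O(\delta)$ of a permutation matrix.

For all $x\in\mathcal S$ and all $j$,

$$(Rx)^{(j)}\ge\tau(R)-O(\delta)\ge\tau(I)-O(\delta)\ge-O(\delta).\tag{4.13}$$

Since $\mathcal S$ is wedged in, compactness allows us to permute the rows of $R$ so that $R=e^L$ with $L\to0$. Put $\rho=\delta+\|L\|^2$. Rescale the weights $\omega$ of Section 4.2 to sum to 1, and let $M=M(\omega)$.

We have $\sum\omega(x,j)(Rx)^{(j)}=O(\|L\|^2)$. As the weights are positive, (4.13) shows that $(Rx)^{(j)}=O(\rho)$ at every zero, and that

$$\tau(R)=O(\rho),\qquad\Delta(L)=O(\rho).\tag{4.14}$$

At a maximum of $\tau$, some convex combination of the gradients of the terms attaining the minimum must vanish. Express each $X_i$ as a convex combination of points of $\mathcal S$. We obtain probabilities $\pi(x,j)$ on $\mathcal S\times\{1,\dots,p\}$ such that, for every skew-symmetric $E$,

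$$\sum\pi(x,j)(ERGx)^{(j)}=0,\qquad\sum\pi(x,j)(RGx)^{(j)}=\tau(R).$$

The quantity $(RGx)^{(j)}$ is $O(\rho)$ at zeros, and is bounded below by a positive constant at other pairs. By the second identity and (4.14), those other pairs have total mass $O(\rho)$. Writing $\omega'$ for the restriction of $\pi$ to the zeros, the first identity becomes

$$\operatorname{tr}\{ERM(\omega')\}=O(\rho\|E\|).\tag{4.15}$$

In particular, $\omega'^{\rm T}\Delta(E)=O\{(\delta+\|L\|)\|E\|\}$. Since $\omega'$ has mass $1-O(\rho)$, property (4.6) implies that $\omega'=\omega+O(\delta+\|L\|)$.

Now take $E=L$ in (4.15), and use $\omega^{\rm T}\Delta(L)=0$:

$$(\omega'-\omega)^{\rm T}\Delta(L)+\operatorname{tr}\{L^2M(\omega')\}=O(\rho\|L\|).$$

Together with (4.14), this gives $q_M(L)=O\{\rho(\delta+\|L\|)\}$. Substitution in (4.5) yields

$$\|L\|^2=O(\delta^2+\delta\|L\|+\|L\|^3).$$

Hence $\|L\|=O(\delta)$, as required.
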